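# Sharp Thresholds for Measuring the Concentration of Logistic Products Using Half Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescott, Zhang and Evans (2021) estimate concentration of measure by searching over half spaces, which are exactly optimal for spherical Gaussians under every $\ell_p$-norm with $p\ge2$. We study how far this exactness extends beyond Gaussians. For $n\ge2$ i.i.d. logistic coordinates and $1<p\le\infty$, we prove that half spaces solve the concentration problem for every mass and radius if and only if
$$p\ \ge\ p_*=\frac{\log 2}{\log(4/3)}\approx2.409 .$$
To our knowledge, optimality was previously known only for $p=\infty$. For independent logistic coordinates with arbitrary scales under the Euclidean distance, half spaces are exact if and only if the largest variance is at least twice the second largest. Both results follow from one new functional inequality. We also show that every number in $(2,p_*]$ is the threshold for the optimality of axis-aligned half spaces for the powers of some non-Gaussian, symmetric, log-concave law. Finally, the Cheeger constant, normalized by $\mu(E)(1-\mu(E))$, tensorizes without loss over all $\ell_p$-products of Polish spaces exactly when $p\ge p_*$.

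## 1 Introduction

The adversarial risk of a classifier is the measure of the $\epsilon$-expansion of its error region. The best robustness available at a given error rate is therefore determined by an isoperimetric problem (Gilmer et al., 2018; Mahloujifar et al., 2019a). Since this problem ranges over all measurable sets, empirical methods replace it with a search over a small family (Mahloujifar et al., 2019b).

Prescott et al. (2021) proposed the family of half spaces and supported this choice with two exact results. For a spherical Gaussian and $p\ge2$, an axis-aligned half space is optimal. For any Gaussian and $p=2$, the half space normal to the top principal component is optimal. For other distributions, the restriction to half spaces may introduce what they call *modeling error*, which their theory does not bound.

Classical results suggest that exactness is very fragile. Under the Euclidean distance, Gaussians are the only symmetric laws for whose powers axis-aligned half spaces are always optimal. In this work we show that this rigidity disappears for every $p>2$. For logistic coordinates, we find precisely when each of the two Gaussian results remains true.

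**Contributions.** We prove an exact, dimension-free isoperimetric inequality for products of logistic laws (Theorem 3.1). It holds for $p\ge p_*$, and also for $p\ge2$ when the largest variance is at least twice the second largest. The first condition is sharp for identical coordinates, and the second is sharp for $p=2$. Below these thresholds, and for $p>1$, there are a mass and a radius at which no half space in any direction is optimal (Theorem 4.1). We then construct non-Gaussian log-concave laws whose threshold for axis-aligned half spaces is any prescribed number in $(2,p_*]$ (Theorem 5.1). We also show that $p_*$ is the threshold for lossless tensorization of the variance-normalized Cheeger constant (Theorem 5.2). The main new tool is Theorem 3.3.

**Related Work.** The Gaussian isoperimetric inequality is due to Borell (1975) and Sudakov and Tsirelson (1978). The Euclidean characterization of Gaussians quoted above is due to Bobkov and Houdré (1996) and Kwapień et al. (1996). The earlier results closest to ours concern $p=\infty$. There, Bobkov (1996) characterized the log-concave laws for which axis-aligned half spaces are optimal. The logistic law is one of them (see also Bobkov and Houdré, 1997b), and Barthe and Huou (2014) found further examples. We know of no earlier non-Gaussian law whose powers have this property at all masses for a finite $p$.

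For $p=2$, half spaces are optimal up to constant factors for many product measures (Bobkov and Houdré, 1997a; Barthe et al., 2007). Comparison with the Gaussian gives exact solutions at or near special masses (Barthe and Maurey, 2000; Yu, 2026). Barthe et al. (2013) classified the stationary and stable half spaces of product measures in the Euclidean setting. They also computed the logistic spectral gap and singled out the diagonal of the logistic plane as a stable line. Our necessity proofs adapt their variational arguments. The matching global lower bounds are the new part.

Our passage from one dimension to $n$ dimensions follows Bobkov (1997) and Barthe and Maurey (2000). The exponent $\log_2(3/2)=1-1/p_*$ also appears in an isoperimetric inequality of Kahn and Park (2020) on the Hamming cube, which we do not use.

**Notation.** We write $q$ for the exponent conjugate to $p$. The conjugate of $p_*$ is $q_*=\log2/\log(3/2)$, so $2^{1/q_*}=3/2$. For a Borel set $E$ in a Polish metric space, $E_\epsilon$ is the set of points at distance at most $\epsilon$ from some point of $E$. This set is universally measurable. On $\mathbb R^n$ the distance is always $\ell_p$. The boundary measure is $\mu^+(E)=\liminf_{\epsilon\downarrow0}(\mu(E_\epsilon)-\mu(E))/\epsilon$. The standard Gaussian distribution function and density are $\Phi$ and $\varphi$, and $\sigma(x)=1/(1+e^{-x})$ is the logistic distribution function. Integrals without limits are over $[0,1]$.

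## 2 Preliminaries

For $\alpha\in(0,1)$ and $\epsilon>0$, the concentration function of a probability measure $\mu$ on $\mathbb R^n$ is
$$h_\mu(\alpha,\epsilon)=\inf\{\mu(E_\epsilon):\mu(E)\ge\alpha\}.$$
The intrinsic robustness at error rate $\alpha$ equals $1-h_\mu(\alpha,\epsilon)$ (Mahloujifar et al., 2019a). We write $h_\mu(\alpha,\epsilon,\mathcal G)$ for the same infimum over a family $\mathcal G$. By Hölder's inequality, the $\epsilon$-expansion of the half space $\{w^\top x\le t\}$ is $\{w^\top x\le t+\epsilon\|w\|_q\}$.

**Definition 2.1 (Exactness).** A family $\mathcal G$ is *exact* for $(\mu,\ell_p)$ if $h_\mu(\alpha,\epsilon,\mathcal G)=h_\mu(\alpha,\epsilon)$ for all $\alpha\in(0,1)$ and $\epsilon>0$.

Exactness says that the modeling error vanishes identically. We describe laws on the line through their profiles.

**Definition 2.2 (Profile).** A *profile* is a continuous concave function $J$ on $[0,1]$ that is smooth and positive on $(0,1)$, with $J(0)=0$, $J(t)=J(1-t)$ and $\int_0^{1/2}dt/J(t)=\infty$. We let $F_J:\mathbb R\to(0,1)$ solve $F_J'=J(F_J)$ with $F_J(0)=1/2$, and we let $\mu_J$ be the law with distribution function $F_J$.

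The law $\mu_J$ is symmetric. It is log-concave because $(\log F_J')'=J'(F_J)$ is nonincreasing. The Gaussian profile is $I=\varphi\circ\Phi^{-1}$, which satisfies $II''=-1$. The logistic profile is $\Lambda(t)=t(1-t)$.

For scales $s_1\ge\dots\ge s_n>0$, let $\nu_{J,s}$ be the law of $(s_1Z_1,\dots,s_nZ_n)$, where the $Z_j$ are independent with law $\mu_J$.

**Definition 2.3 (Bobkov-Type Inequality).** For a profile $J$ and a function $N:[0,\infty)^2\to[0,\infty)$, we say that $\mathsf B(J,N)$ holds if every Lipschitz $g:[0,1]\to[0,1]$ satisfies
$$J\Big(\int g\Big)\ \le\ P_{J,N}(g):=\int N\big(J(g(u)),\,J(u)|g'(u)|\big)\,du .$$

We write $N_{q,\kappa}(A,B)=\|(A,\kappa B)\|_q$ and $N_q=N_{q,1}$. The only isoperimetric result we quote is the following, which is needed only for Theorem 5.1.

**Lemma 2.4 (Bobkov, 1997).** If $Z$ is standard Gaussian and $f:\mathbb R\to[0,1]$ is locally Lipschitz, then $I(\mathbb Ef(Z))\le\mathbb E\sqrt{I(f(Z))^2+f'(Z)^2}$. In particular, $\mathsf B(I,N_2)$ holds.

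## 3 An Isoperimetric Inequality for Logistic Products

We begin with the lower bound on concentration. The proofs for this section are in Appendix A.

**Theorem 3.1 (Logistic Isoperimetric Inequality).** Let $n\ge2$ and $\nu=\nu_{\Lambda,s}$. Suppose that either

- (a) $p_*\le p\le\infty$, or
- (b) $2\le p\le\infty$ and $s_1^2\ge2s_2^2$.

Then for every Borel set $E$ and every $\epsilon\ge0$,
$$\nu(E_\epsilon)\ \ge\ \sigma\big(\sigma^{-1}(\nu(E))+\epsilon/s_1\big).$$
Equality holds for the half spaces $\{x_1\le t\}$.

**Remark 3.2.** Under either condition, an adversary multiplies the odds of error of every classifier by at least $e^{\epsilon/s_1}$. The intrinsic robustness is exactly $(1-\alpha)/(1-\alpha+\alpha e^{\epsilon/s_1})$ in every dimension. The theorem cannot be obtained by Lipschitz transport from a Gaussian, since the logistic law has exponential tails.

Both parts come from one inequality. It involves the function
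$$M(A,B)=\frac{A^2+AB+B^2}{A+B}=A+\frac{B^2}{A+B},\qquad M(0,0)=0,$$
which is $3/2$ times the centroidal mean of $A$ and $B$. This function is symmetric, convex, positively homogeneous, Lipschitz, and nondecreasing in each variable.

**Theorem 3.3 (Centroidal Inequality).** $\mathsf B(\Lambda,M)$ holds. Equivalently, for every Lipschitz $g:[0,1]\to[0,1]$,
$$\int g^2-\Big(\int g\Big)^2\ \le\ \int\frac{B^2}{A+B},\qquad A=g(1-g),\quad B=u(1-u)|g'|,\tag{1}$$
where $0/0=0$.

Inequality (1) is sharp in three ways. It is an equality in the limit of monotone functions that jump from $0$ to $1$. It is an equality for $g(u)=u$, which describes the diagonal of the plane. Its linearization at $g\equiv1/2$ is the logistic Poincaré inequality with the optimal constant $4$. The second and third cases produce the two thresholds, through the following comparisons.

**Lemma 3.4.** $M\le N_{q_*}$ and $M\le N_{2,\sqrt2}$.

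The first bound is a case of the comparison theorem for Stolarsky means (Leach and Sholander, 1983; Páles, 1988). We include a short direct proof. The next lemma links functions of one variable to sets in any dimension.

**Lemma 3.5 (Reduction to One Variable).** Let $J$ be a profile satisfying $\mathsf B(J,N_1)$. Let $n\ge2$, $1\le p\le\infty$, $\nu=\nu_{J,s}$ and $\kappa=s_1/s_2$. Then $\mathsf B(J,N_{q,\kappa})$ holds if and only if
$$\nu(E_\epsilon)\ge F_J\big(F_J^{-1}(\nu(E))+\epsilon/s_1\big)\quad\text{for all Borel }E\text{ and }\epsilon\ge0.\tag{2}$$

Here, as in Theorem 3.1, the right side is read as $\nu(E)$ when $\nu(E)\in\{0,1\}$. An axis-aligned half space of mass $\alpha$ in coordinate $j$ expands to mass $F_J(F_J^{-1}(\alpha)+\epsilon/s_j)$. Hence (2) says precisely that axis-aligned half spaces are exact.

## 4 Modeling Error Analysis

Neither threshold in Theorem 3.1 can be lowered, even if half spaces in all directions are allowed. The proofs for this section are in Appendix B.

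**Theorem 4.1 (Sharp Thresholds).** Let $n\ge2$, $\nu=\nu_{\Lambda,s}$ and $1<p\le\infty$.

- (a) If $s_1=s_2$, the family of all half spaces is exact for $(\nu,\ell_p)$ if and only if $p\ge p_*$.
- (b) If $p=2$, it is exact if and only if $s_1^2\ge2s_2^2$.
- (c) If $p<2$, it is not exact, whatever the scales.

To see where $p_*$ comes from, take $s_1=s_2=1$. The density of $Z_1+Z_2$ at zero is $\int_{\mathbb R}\sigma'(x)^2dx=\int\Lambda=1/6$. Therefore
$$\nu^+\{x_1+x_2\le0\}=\frac{2^{1/q}}6,\qquad \nu^+\{x_1\le0\}=\frac14 .\tag{3}$$
The first number is smaller exactly when $p<p_*$. By Theorem 3.1, as soon as axis-aligned half spaces match this one competitor, they are optimal among all sets, at every mass and in every dimension.

The competitor in (3) is itself a half space, so it does not yet show any modeling error. For that we use the following finite-radius $\ell_p$ analogue of the stationarity theorem of Barthe et al. (2013).

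**Lemma 4.2.** Let $\nu=\nu_{\Lambda,s}$, $1<p<\infty$, $\alpha\in(0,1)$ and $\epsilon>0$. If $h_\nu(\alpha,\epsilon)<1/2$, then any half space attaining $h_\nu(\alpha,\epsilon)$ is axis-aligned.

## 5 Going Beyond the Logistic Law

The threshold for axis-aligned half spaces is $2$ for the Gaussian law and $p_*$ for the logistic law. Every intermediate value occurs in the family
$$J_\rho=\sqrt{(1-\rho)I^2+\rho\Lambda^2},\qquad 0\le\rho\le1 .$$

**Theorem 5.1 (Intermediate Thresholds).** Each $J_\rho$ is a profile. For every $p_0\in(2,p_*]$ there is a $\rho$ with the following property. For all $n\ge2$ and $1\le p\le\infty$, axis-aligned half spaces are exact for $(\mu_{J_\rho}^{\otimes n},\ell_p)$ if and only if $p\ge p_0$. The law $\mu_{J_\rho}$ is symmetric, log-concave and not Gaussian.

Thus the Euclidean characterization of Gaussians has no analogue for any $p>2$.

Theorem 3.1 also gives a lower bound for arbitrary independent features, which need not be real-valued. Define the Cheeger constant by
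$$\mathrm{Ch}(\mu)=\inf_{0<\mu(E)<1}\frac{\mu^+(E)}{\mu(E)(1-\mu(E))}.$$

**Theorem 5.2 (Lossless Tensorization).** Let $\mu_1,\dots,\mu_n$ be Borel probability measures, none of them a point mass, on Polish metric spaces $(X_j,d_j)$. Give the product the distance $\|(d_j(x_j,y_j))_{j\le n}\|_p$. If $p\ge p_*$, then
$$\mathrm{Ch}(\mu_1\otimes\dots\otimes\mu_n)=\min_j\mathrm{Ch}(\mu_j).$$
For every $1\le p<p_*$, this identity fails for two standard logistic factors.

Both theorems are proved in Appendix C.

## 6 Conclusion

The exactness behind the half-space estimator extends beyond Gaussians for every $p>2$. For i.i.d. logistic coordinates and $p>1$, it holds precisely from $p_*$ onward. For independent logistic coordinates under the Euclidean distance, it holds precisely when the top two variances differ by a factor of at least two.

These results concern the modeling error only. We have not determined its size when it is nonzero. We also leave open the critical ratio $s_1/s_2$ for $2<p<p_*$, which is at most $\sqrt2$ by Theorem 3.1.

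## A Proofs of the Results in Section 3

We use one approximation fact repeatedly. If $N$ is Lipschitz, both sides of $\mathsf B(J,N)$ are continuous when $g_k\to g$ uniformly and $g_k'\to g'$ in $L^1$. Two classes are dense among Lipschitz maps $[0,1]\to[0,1]$ for this convergence:

- piecewise linear functions with no flat piece;
- *admissible* functions, meaning smooth functions with values in $(0,1)$ that are constant near each endpoint.

### A.1 Proof of Theorem 3.3

*Proof sketch.* For any function $\theta$ we have $B^2/(A+B)\ge2\theta B-\theta^2(A+B)$. For increasing $g$, we take $\theta(u)$ to be the average of $g$ to the right of $u$ minus its average to the left. Then $\int\theta B$ equals the variance of $g$, and $\int\theta^2(A+B)$ equals the variance minus the integral of a square. Rearrangement handles general $g$.

*Complete proof.* Put $a=\int g$ and $V=\int g^2-a^2$. Since $\Lambda(a)-\int\Lambda(g)=V$, the two forms of the theorem are equivalent.

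**Step 1: nondecreasing $g$.** For $0<u<1$, define
$$L(u)=\frac1u\int_0^ug,\qquad R(u)=\frac1{1-u}\int_u^1g,$$
$$x=g-L,\qquad y=R-g,\qquad\theta=R-L=x+y .$$
These functions are bounded. From $L'=x/u$ and $R'=y/(1-u)$ we get
$$(uL^2)'=g^2-x^2,\qquad\big((1-u)R^2\big)'=y^2-g^2 .\tag{4}$$
Integrating the first identity gives
$$\int x^2=V.\tag{5}$$

Since $a=uL+(1-u)R$, we have
$$\Lambda(u)\theta=ua-\int_0^ug,\qquad\Lambda(u)\theta^2=uL^2+(1-u)R^2-a^2 .$$
Both functions vanish at $0$ and $1$. Their derivatives are $a-g$ and, by (4), $y^2-x^2$. Here $B=\Lambda(u)g'$, so integration by parts yields
$$\int\theta B=\int g(g-a)=V,\qquad\int\theta^2B=\int g\,(x^2-y^2).\tag{6}$$
By (5) and (6),
$$V-\int\theta^2(A+B)=\int\Big[(1-g)x^2+gy^2-g(1-g)(x+y)^2\Big]=\int\big((1-g)x-gy\big)^2\ \ge\ 0 .$$
Consequently,
$$\int\frac{B^2}{A+B}\ \ge\ 2\int\theta B-\int\theta^2(A+B)\ \ge\ 2V-V=V .$$

**Step 2: general $g$.** By approximation, assume that $g$ is piecewise linear with no flat piece. Then $m(v)=|\{u:g(u)\le v\}|$ is an increasing piecewise linear bijection from the range of $g$ onto $[0,1]$. Its inverse $g^*$ is Lipschitz and increasing, and $\int g^*=a$.

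For all but finitely many $v$ in the range, the preimages $u_1,\dots,u_k$ of $v$ lie inside linear pieces. With $w_i=1/|g'(u_i)|$, we have $m'(v)=\sum_iw_i$. Also, $m(v)$ is congruent modulo $1$ to a signed sum $\sum_i\pm u_i$.

The $1$-periodic extension of $\Lambda$ is even and subadditive, because it is a nondecreasing concave function of the distance to $\mathbb Z$ that vanishes at $0$. Hence $\Lambda(m(v))\le\sum_i\Lambda(u_i)$.

We now change variables to $v=g(u)$. Since $M$ is homogeneous, subadditive and monotone,
$$P_{\Lambda,M}(g)=\int_{\min g}^{\max g}\sum_iM\big(\Lambda(v)w_i,\Lambda(u_i)\big)\,dv\ \ge\ \int_{\min g}^{\max g}M\big(\Lambda(v)m'(v),\Lambda(m(v))\big)\,dv=P_{\Lambda,M}(g^*).$$
By Step 1, the last quantity is at least $\Lambda(a)$. ∎

### A.2 Proof of Lemma 3.4

Let $\Pi(A,B)=AB/(A+B)$, with $\Pi(0,0)=0$. Then $M=A+B-\Pi$, so
$$M^2=A^2+B^2+\Pi^2.\tag{7}$$
Since $\Pi\le B$, this gives $M\le N_{2,\sqrt2}$.

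For the other bound, let $q=q_*\in(1,2)$. By symmetry and homogeneity, take $A=1+\sqrt z$ and $B=1-\sqrt z$ with $z\in[0,1]$. Then $M=\frac32(1+z/3)$ and $(3/2)^q=2$. Therefore
$$D(z):=\tfrac12(A^q+B^q-M^q)=\sum_{k\ge1}c_kz^k,\qquad c_k=\binom q{2k}-3^{-k}\binom qk ,$$
and the series converges absolutely on $[0,1]$.

For $j\ge2$ the sign of $\binom qj$ is $(-1)^j$, so $c_k>0$ for odd $k\ge3$. For $j\ge4$,
$$\Big|\binom q{j+1}\Big/\binom qj\Big|=\frac{j-q}{j+1}\ge\frac25>\frac13 ,$$
so $c_k>0$ for even $k\ge4$ as well. It follows that $D(z)/z$ is convex on $[0,1]$.

As $z\uparrow1$ we have $M=A+O(B^2)$ and $1-z=AB$. Thus $D(z)=O(B^q)=o(1-z)$. The convex function $D(z)/z$ therefore has value $0$ and left derivative $0$ at $z=1$, so it is nonnegative on $[0,1]$. ∎

### A.3 Proof of Lemma 3.5

We first record two standard facts, with proofs. Write $F=F_J$.

**Lemma A.1.** Let $\mu$ be a Borel probability measure on a Polish metric space, and let $c>0$. Suppose that $\mu^+(K_r)\ge cJ(\mu(K_r))$ for all compact $K$ and $r\ge0$. Then $\mu(E_\epsilon)\ge F(F^{-1}(\mu(E))+c\epsilon)$ for all Borel $E$ and $\epsilon\ge0$.

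*Proof.* By inner regularity we may take $E=K$ compact. We may also assume that $\mu(K)>0$ and $\mu(K_\epsilon)<1$. The function $m(r)=\mu(K_r)$ is nondecreasing. Since $(K_r)_t\subseteq K_{r+t}$, we have $m'\ge cJ(m)$ almost everywhere. So $F^{-1}\circ m$ is nondecreasing with derivative at least $c$ almost everywhere on $[0,\epsilon]$. Its total increase is therefore at least $c\epsilon$. ∎

**Lemma A.2.** In the setting of Lemma 3.5, let $g$ be admissible and let $E^g=\{x:F(x_1/s_1)\le g(F(x_2/s_2))\}$. Then $\nu(E^g)=\int g$, and as $\epsilon\downarrow0$,
$$\nu\big((E^g)_\epsilon\big)\le\int g+\frac\epsilon{s_1}P_{J,N_{q,\kappa}}(g)+o(\epsilon).$$

*Proof.* The formula for the mass holds because $F(Z_1)$ and $F(Z_2)$ are independent and uniform.

Let $Y=F^{-1}\circ g\circ F$, which is smooth with compactly supported derivative. Then $E^g=\{x_1/s_1-Y(x_2/s_2)\le0\}$. By Taylor's formula and Hölder's inequality, every $x\in(E^g)_\epsilon$ satisfies
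$$\frac{x_1}{s_1}\le Y(x_2/s_2)+\frac\epsilon{s_1}\big\|(1,\kappa Y'(x_2/s_2))\big\|_q+O(\epsilon^2),$$
with a uniform error term. Integrating over $x_1$ and then over $x_2$ gives
$$\nu\big((E^g)_\epsilon\big)\le\int g+\frac\epsilon{s_1}\,\mathbb E\Big[F'(Y(Z_2))\,\|(1,\kappa Y'(Z_2))\|_q\Big]+o(\epsilon).$$
With $u=F(Z_2)$ we have $F'(Y)=J(g(u))$ and $F'(Y)Y'=J(u)g'(u)$. This identifies the expectation with $P_{J,N_{q,\kappa}}(g)$. ∎

*Proof of Lemma 3.5.* Suppose that (2) holds. Apply it to $E^g$, use Lemma A.2, and let $\epsilon\downarrow0$. This gives $J(\int g)\le P_{J,N_{q,\kappa}}(g)$ for admissible $g$, and density gives $\mathsf B(J,N_{q,\kappa})$.

Conversely, suppose that $\mathsf B(J,N_{q,\kappa})$ holds. We claim that every compactly supported Lipschitz $f:\mathbb R^k\to[0,1]$ satisfies, under $\mu_J^{\otimes k}$,
$$J(\mathbb Ef)\le\mathbb E\,U_k,\qquad U_k=\big\|\big(J(f)+|\partial_1f|,\ \kappa\,\partial_2f,\ \dots,\ \kappa\,\partial_kf\big)\big\|_q .\tag{8}$$
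For $k=1$ this is $\mathsf B(J,N_1)$ applied to $f\circ F^{-1}$.

For the induction step, let $\mathbb E'$ average over the first $k-1$ variables and put $\bar f=\mathbb E'f$. Then $J(\bar f)\le\mathbb E'U_{k-1}$ by induction, and $|\bar f'|\le\mathbb E'|\partial_kf|$ almost everywhere. Apply $\mathsf B(J,N_{q,\kappa})$ to $\bar f\circ F^{-1}$, and then Jensen's inequality:
$$J(\mathbb Ef)\le\mathbb E\big\|(J(\bar f),\kappa\bar f')\big\|_q\le\mathbb E\big\|(\mathbb E'U_{k-1},\ \kappa\,\mathbb E'|\partial_kf|)\big\|_q\le\mathbb E\,U_k .$$
This proves (8).

Now take $k=n$ and rescale the variables. Since $\kappa s_j\le s_1$ for $j\ge2$, we obtain
$$J(\mathbb E_\nu f)\le\mathbb E_\nu J(f)+s_1\mathbb E_\nu\|\nabla f\|_q .$$
For a nonempty compact set $K$, take $f=(1-\operatorname{dist}_p(\cdot,K)/t)_+$. Almost everywhere, $\|\nabla f\|_q\le1/t$, and both $\nabla f$ and $J(f)$ vanish outside $K_t\setminus K$. Hence
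$$J(\mathbb E_\nu f)\le\big(\max J+s_1/t\big)\,\nu(K_t\setminus K).$$
Letting $t\downarrow0$ gives $\nu^+(K)\ge J(\nu(K))/s_1$. Expansions of compact subsets of $\mathbb R^n$ are compact, so Lemma A.1 yields (2). ∎

### A.4 Proof of Theorem 3.1

Let $\kappa=s_1/s_2\ge1$. Lemma 3.4 gives $M\le N_{q_*}\le N_{q,\kappa}$ in case (a), and $M\le N_{2,\sqrt2}\le N_{q,\kappa}$ in case (b). Also $M\le N_1$. So Theorem 3.3 implies both $\mathsf B(\Lambda,N_1)$ and $\mathsf B(\Lambda,N_{q,\kappa})$, and Lemma 3.5 gives the inequality. Equality holds for $\{x_1\le t\}$ because its expansion is $\{x_1\le t+\epsilon\}$. ∎

## B Proofs of the Results in Section 4

### B.1 Proof of Lemma 4.2

Let $H=\{w^\top x\le t\}$ attain $h_\nu(\alpha,\epsilon)$, with $\|w\|_q=1$. Define $\xi_j=\operatorname{sgn}(w_j)|w_j|^{q-1}$. Since $1<p<\infty$, the vector $\xi$ is the unique point of the $\ell_p$ unit ball with $w^\top\xi=1$. Let $\pi x=x-(w^\top x)\xi$, which lies in $w^\perp$, and let $f$ be the density of $\nu$.

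**Step 1: the ratio $f(x+\epsilon\xi)/f(x)$ is constant on $\partial H$.** For $\psi\in C_c^\infty(w^\perp)$ and $\delta>0$, let
$$E^\delta=\{x:w^\top x\le t+\delta\psi(\pi x)\}.$$
If $x=x'+\epsilon z$ with $x'\in E^\delta$ and $\|z\|_p\le1$, then
$$w^\top x\le t+\epsilon+\delta\psi(\pi x)+\epsilon\big[\delta\operatorname{Lip}(\psi)\|\pi z\|_2-(1-w^\top z)\big].$$
The bracket can be positive only if $1-w^\top z=O(\delta)$. By compactness and the uniqueness of $\xi$, this forces $z\to\xi$, and hence $\pi z\to0$, as $\delta\downarrow0$. So the bracket is at most $o(\delta)$, uniformly in $z$.

Both $f$ and the density of $w^\top x$ under $\nu$ are bounded. Integrating along lines parallel to $\xi$, with a constant Jacobian $c>0$, we get
$$\nu(E^\delta)=\nu(H)+c\,\delta\int_{w^\perp}\psi(y)f(y+t\xi)\,dy+o(\delta),$$
$$\nu\big((E^\delta)_\epsilon\big)\le\nu(H_\epsilon)+c\,\delta\int_{w^\perp}\psi(y)f(y+(t+\epsilon)\xi)\,dy+o(\delta).$$
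If the two weights were not proportional, some $\psi$ would make the first integral positive and the second negative. For small $\delta$, this would contradict the optimality of $H$.

**Step 2: the constant ratio forces $H$ to be axis-aligned.** Write $\log(f(x+\epsilon\xi)/f(x))=\sum_jG_j(x_j)$, and let $S=\{j:w_j\ne0\}$. The $j$-th factor of $f$ has logarithmic derivative $-s_j^{-1}\tanh(x_j/2s_j)$. So for $j\in S$,
$$T_j(r):=-\frac{G_j'(r)}{w_j}=\frac{2\sinh(\epsilon\xi_j/2s_j)}{s_jw_j\big[\cosh\big((r+\epsilon\xi_j/2)/s_j\big)+\cosh(\epsilon\xi_j/2s_j)\big]} .$$
This function is positive, and its unique maximizer is $r=-\epsilon\xi_j/2$.

By Step 1, the gradient of $\sum_jG_j$ is parallel to $w$ on $\partial H$. Hence $T_i(x_i)=T_j(x_j)$ for all $i,j\in S$ and $x\in\partial H$.

Suppose that $|S|\ge2$. Then each coordinate in $S$ takes every real value on $\partial H$, so the functions $T_j$ have a common maximum. Choose $x\in\partial H$ with $x_i=-\epsilon\xi_i/2$ for one $i\in S$. It follows that $x_j=-\epsilon\xi_j/2$ for every $j\in S$, and so $t=w^\top x=-\epsilon/2$. Then $H_\epsilon=\{w^\top x\le\epsilon/2\}$ has mass greater than $1/2$, contrary to the hypothesis. ∎

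### B.2 Proof of Theorem 4.1

The "if" statements follow from Theorem 3.1. For the rest, let $1<p<\infty$ and $\kappa=s_1/s_2$.

We claim that half spaces are not exact whenever $\mathsf B(\Lambda,N_{q,\kappa})$ fails. A strict violation persists under approximation and under $g\mapsto1-g$. So there is an admissible $g$ with $\alpha=\int g<1/2$ and $P_{\Lambda,N_{q,\kappa}}(g)<\Lambda(\alpha)$. By Lemma A.2, for small $\epsilon>0$,
$$h_\nu(\alpha,\epsilon)<\sigma\big(\sigma^{-1}(\alpha)+\epsilon/s_1\big)<\tfrac12 .$$
The first inequality shows that no axis-aligned half space is optimal, and Lemma 4.2 excludes all other half spaces.

The infimum over half spaces is attained, because the expanded mass of the half space with normal $w$ and mass $\alpha$ is continuous in $w$ on the unit sphere. This infimum is therefore strictly larger than $h_\nu(\alpha,\epsilon)$, which proves the claim. It remains to find a violation in each case.

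**(a)** Let $\kappa=1$ and $p<p_*$. For $g(u)=u$ we have $P_{\Lambda,N_q}(g)=2^{1/q}/6<1/4=\Lambda(1/2)$.

**(b)** Let $p=2$ and $\kappa^2<2$. For Lipschitz $\psi$ with $\int\psi=0$,
$$P_{\Lambda,N_{2,\kappa}}\big(\tfrac12+\delta\psi\big)=\frac14-\delta^2\Big[\int\psi^2-2\kappa^2\int\Lambda^2\psi'^2\Big]+O(\delta^4).$$
Define $\psi$ by $\psi(\sigma(x))=\cosh(x/2)\chi(x)$, where $\chi$ is nonzero, odd, smooth and compactly supported. Then $\int\psi=0$. Since $\sigma'(x)=1/(4\cosh^2(x/2))$,
$$\int\psi^2=\tfrac14\|\chi\|_{L^2}^2,\qquad\int\Lambda^2\psi'^2=\tfrac14\big\|\chi'+\tfrac12\tanh(x/2)\chi\big\|_{L^2}^2\le\tfrac14\big(\|\chi'\|_{L^2}+\tfrac12\|\chi\|_{L^2}\big)^2 .$$
Dilating $\chi$ makes $\|\chi'\|_{L^2}/\|\chi\|_{L^2}$ arbitrarily small. Since $\kappa^2/2<1$, the bracket is then positive, and a small $\delta$ gives a violation.

**(c)** Let $p<2$, so that $q>2$. For $g=\frac12+\delta(u-\frac12)$ we have $P_{\Lambda,N_{q,\kappa}}(g)=\frac14-\frac{\delta^2}{12}+O(\delta^q)$. This is less than $\frac14$ for small $\delta>0$. ∎

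## C Proofs of the Results in Section 5

### C.1 Proof of Theorem 5.1

**Step 1: $J_\rho$ is a profile.** The function $I-\Lambda$ vanishes at $0$ and $1$ and has second derivative $2-1/I<0$. Hence
$$\Lambda\le J_\rho\le I .$$
In particular $\int_0^{1/2}dt/J_\rho=\infty$, and only concavity needs proof. For $0<\rho<1$, differentiation and the bound $J_\rho^2\ge\rho\Lambda^2$ give
$$J_\rho J_\rho''=-(1-\rho)-2\rho\Lambda+\rho(1-\rho)\frac{(I\Lambda'-\Lambda I')^2}{J_\rho^2}\ \le\ (1-\rho)\Big[\Big(\frac{I\Lambda'}\Lambda-I'\Big)^2-1\Big].$$
By symmetry it suffices to consider $t=\Phi(-z)$ with $z\ge0$. There,
$$\frac{I\Lambda'}\Lambda-I'=\Big(\frac{\varphi(z)}t-z\Big)-\frac{\varphi(z)}{1-t}.$$
The first term is the mean of the density proportional to $e^{-zr-r^2/2}$ on $r>0$. This mean decreases in $z$, so it lies in $[0,\sqrt{2/\pi}]$. The quantity $\varphi(z)/(1-t)$ lies in the same interval. Their difference has absolute value less than $1$, so $J_\rho''<0$.

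**Step 2: combining profiles.** Let $q_*\le q\le2$ and $d\in[0,1]$. Let $J\ge\Lambda$ be a profile satisfying $\mathsf B(J,N_q)$. We show that

1. $\tilde J=\sqrt{(1-d)J^2+dI^2}$ satisfies $\mathsf B(\tilde J,N_q)$;
2. $\tilde J=\sqrt{(1-d)J^2+d\Lambda^2}$ satisfies $\mathsf B(\tilde J,N_{q'})$, where $1/q'=1/q+d/4<1$.

Fix $g$ with mean $a$. For a function $K$ on $[0,1]$, write $v_K=(K(g(u)),K(u)|g'(u)|)$. The map $(X,Y)\mapsto(X^{q/2}+Y^{q/2})^{2/q}$ is concave on $[0,\infty)^2$. So whenever $\tilde J^2=(1-d)J^2+dK^2$,
$$(1-d)\|v_J\|_q^2+d\|v_K\|_q^2\le\|v_{\tilde J}\|_q^2 .\tag{9}$$

For the first assertion, Lemma 2.4 gives $\mathsf B(I,N_q)$. Minkowski's inequality and (9) then yield
$$\tilde J(a)\le\int\sqrt{(1-d)\|v_J\|_q^2+d\|v_I\|_q^2}\ \le\int\|v_{\tilde J}\|_q .$$

For the second, (7) gives $M^2\le N_q^2+\Pi^2$. Moreover $\Pi(v_\Lambda)\le\Pi(v_{\tilde J})$, because $\Pi$ is monotone and $\Lambda\le\tilde J$. By Theorem 3.3, Minkowski's inequality and (9),
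$$\tilde J(a)\le\int\sqrt{(1-d)\|v_J\|_q^2+d\,M(v_\Lambda)^2}\ \le\int\sqrt{\|v_{\tilde J}\|_q^2+d\,\Pi(v_{\tilde J})^2}.$$
It remains to check that $\|v\|_q^2+d\,\Pi(v)^2\le\|v\|_{q'}^2$ for $v=(A,B)$ with $A,B>0$. For $\beta\in[1/2,1]$, put $\tau=A^{1/\beta}/(A^{1/\beta}+B^{1/\beta})$. Then
$$\frac{\partial}{\partial\beta}\|v\|_{1/\beta}^2=2\|v\|_{1/\beta}^2\Big(\tau\log\frac1\tau+(1-\tau)\log\frac1{1-\tau}\Big)\ge4\|v\|_{1/\beta}^2\,\tau(1-\tau).$$
We have $\tau(1-\tau)=(AB/\|v\|_{1/\beta}^2)^{1/\beta}\ge(AB/\|v\|_{1/\beta}^2)^2$ and $\|v\|_{1/\beta}\le A+B$. So the derivative is at least $4\Pi(v)^2$. Integrating from $1/q$ to $1/q+d/4$ proves the second assertion.

**Step 3: the threshold varies continuously.** Define
$$\beta(\rho)=\min\{\beta\in[1/2,1]:\mathsf B(J_\rho,N_{1/\beta})\text{ holds}\}.$$
The set in this definition is closed, and it is upward closed in $[1/2,1]$. Lemma 2.4 gives $\beta(0)=1/2$. Theorem 3.3, Lemma 3.4 and the test function $g(u)=u$ give $\beta(1)=1/q_*$.

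For $\rho<\rho'$ we have
$$J_\rho^2=\frac\rho{\rho'}J_{\rho'}^2+\Big(1-\frac\rho{\rho'}\Big)I^2,\qquad J_{\rho'}^2=(1-d)J_\rho^2+d\Lambda^2\quad\text{with }d=\frac{\rho'-\rho}{1-\rho}.$$
Step 2 with $\rho'=1$ shows that $\beta(\rho)$ is well defined and at most $1/q_*$. Applied to general $\rho<\rho'$, it gives
$$\beta(\rho)\le\beta(\rho')\le\beta(\rho)+\frac{\rho'-\rho}{4(1-\rho)} .$$
So $\beta$ is nondecreasing on $[0,1]$ and continuous on $[0,1)$.

Let $b=\lim_{\rho\uparrow1}\beta(\rho)$. Then $\mathsf B(J_\rho,N_{1/b})$ holds for all $\rho<1$. Since $J_\rho\to\Lambda$ uniformly, it also holds for $\rho=1$. Hence $b=\beta(1)$, and $\beta$ is continuous on $[0,1]$.

Given $p_0\in(2,p_*]$, the intermediate value theorem provides $\rho$ with $\beta(\rho)=1-1/p_0>1/2$. As $N_q$ is nondecreasing in $p$, the inequality $\mathsf B(J_\rho,N_q)$ holds exactly when $p\ge p_0$. By Lemma 3.5, axis-aligned half spaces are exact in precisely this range. The law is not Gaussian, because for Gaussians they are already exact at $p=2$. ∎

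### C.2 Proof of Theorem 5.2

Let $\mu=\mu_1\otimes\dots\otimes\mu_n$. Sets that depend on one coordinate show that $\mathrm{Ch}(\mu)\le\min_j\mathrm{Ch}(\mu_j)$.

For the reverse inequality, assume $n\ge2$. After rescaling all the metrics by a common factor, it suffices to show that $\mathrm{Ch}(\mu)\ge1$ whenever every $\mathrm{Ch}(\mu_j)\ge1$. In that case Lemma A.1 gives
$$\mu_j(E_\epsilon)\ge\sigma\big(\sigma^{-1}(\mu_j(E))+\epsilon\big).\tag{10}$$

We replace the factors by logistic lines, one at a time, using the standard monotone rearrangement. Let $f$ be bounded and $1$-Lipschitz on the $\ell_p$-product $X_j\times Y$, where $Y$ is the product of the other factors. Define
$$f^*(t,y)=\min\big\{v:\mu_j\{x:f(x,y)\le v\}\ge\sigma(t)\big\}.$$
For each $y$, the law of $f^*(\cdot,y)$ under $\mu_\Lambda$ equals the law of $f(\cdot,y)$ under $\mu_j$.

We check that $f^*$ is $1$-Lipschitz on $\mathbb R\times Y$. Let $t'\ge t$, and put $\Delta=\|(t'-t,\,d_Y(y,y'))\|_p$. The set $E=\{x:f(x,y)\le f^*(t,y)\}$ has mass at least $\sigma(t)$. By (10), $E_{t'-t}$ has mass at least $\sigma(t')$. On this expansion, $f(\cdot,y')\le f^*(t,y)+\Delta$. Hence
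$$f^*(t',y')\le f^*(t,y)+\Delta .$$
For $t'<t$, monotonicity gives $f^*(t',y')\le f^*(t,y')\le f^*(t,y)+d_Y(y,y')$. So $f^*$ is $1$-Lipschitz.

Now let $K$ be a nonempty compact subset of the product, let $\epsilon>0$, and take $f=\min\{\operatorname{dist}(\cdot,K),2\epsilon\}$. After $n$ replacements we obtain a $1$-Lipschitz function $\hat f$ on $(\mathbb R^n,\ell_p)$ whose law under $\nu=\mu_\Lambda^{\otimes n}$ is the law of $f$ under $\mu$. Since $\{\hat f\le0\}_\epsilon\subseteq\{\hat f\le\epsilon\}$, Theorem 3.1(a) gives
$$\mu(K_\epsilon)=\nu\{\hat f\le\epsilon\}\ \ge\ \sigma\big(\sigma^{-1}(\nu\{\hat f\le0\})+\epsilon\big)=\sigma\big(\sigma^{-1}(\mu(K))+\epsilon\big).$$
Inner regularity extends this to Borel sets. Letting $\epsilon\downarrow0$ yields $\mathrm{Ch}(\mu)\ge1$.

Finally, $\mathrm{Ch}(\mu_\Lambda)=1$, by Theorem 3.1 applied to sets that depend on one coordinate. For $1\le p<p_*$, equation (3) gives $\mathrm{Ch}(\mu_\Lambda\otimes\mu_\Lambda)\le\frac23\,2^{1/q}<1$. ∎
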